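# The method of successive linear problems at defective eigenvalues: sublinear rates and divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruhe's method of successive linear problems for $M(\lambda)v=0$, with $M$ analytic and $n\times n$, is a quasi-Newton method which converges quadratically to simple eigenvalues. We determine how much of this behavior survives at defective eigenvalues, when the correction of smallest modulus is used. At a generic eigenvalue with a single Jordan chain of length $m\ge3$ and $n\ge2$, the error is asymptotic to an explicit multiple of $k^{-2/(m-2)}$, and no other choice of correction is asymptotically faster. Even local convergence can fail: we give a real symmetric $3\times3$ cubic for which every step multiplies the error by $6/5$. This example is minimal in three respects. The method is locally convergent if $n\le2$, if no Jordan chain is longer than two, or if $M$ is linear apart from one term $\varphi(z)C$ with $\varphi''(\lambda)\neq0$. The last class contains all regular quadratic and single-delay problems. We also determine exactly which Jordan structures guarantee local convergence.

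## 1. Introduction

A sufficiently accurate approximation of the Jacobian matrix does not change the convergence order of Newton's method, provided the Jacobian matrix is invertible at the solution [2]. At a singular solution this principle no longer applies, and each approximation has to be studied separately.

We carry out such a study for the nonlinear eigenvalue problem (NEP)
$$M(\lambda)v=0,\qquad v\ne0.$$
Throughout, $M(z)\in\mathbb C^{n\times n}$ is analytic near the eigenvalue $\lambda$, and $f:=\det M$ does not vanish identically. Jarlebring, Koskela and Mele [6] analyze four quasi-Newton methods for this problem, with normalization $c^Hv=1$. The fastest, called QN4, is
$$
\begin{bmatrix}M(\mu_k)&M'(\mu_k)x_{k+1}\\ c^H&0\end{bmatrix}
\begin{bmatrix}x_{k+1}-x_k\\ \mu_{k+1}-\mu_k\end{bmatrix}
=-\begin{bmatrix}M(\mu_k)x_k\\ c^Hx_k-1\end{bmatrix}.
$$
It differs from Newton's method only by having $x_{k+1}$ in place of $x_k$ in the $(1,2)$-block. They identify it with Ruhe's method of successive linear problems (MSLP) [11],
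$$\bigl(M(\mu_k)+\Delta\mu_kM'(\mu_k)\bigr)x_{k+1}=0,\qquad \mu_{k+1}=\mu_k+\Delta\mu_k. \tag{1.1}$$
Their Theorem 3.4 states that convergence to a simple or semisimple eigenpair is at least quadratic. We ask what can replace this theorem for other eigenvalues.

We call $t$ a *correction* at $z$ if $\det(M(z)+tM'(z))=0$. As is customary, MSLP uses a correction of smallest modulus, and ties may be broken arbitrarily. Our results concern the sequence $(\mu_k)$ in exact arithmetic; it does not depend on the vectors $x_k$. We call MSLP *locally convergent* at $\lambda$ if, for every neighborhood $U$ of $\lambda$, all sequences started close enough to $\lambda$ are well defined, stay in $U$ and converge to $\lambda$.

The Jordan structure of $\lambda$ is given by the local Smith form [3, 4],
$$M(z)=E(z)D(z)F(z),\qquad D(z)=\operatorname{diag}\bigl((z-\lambda)^{m_1},\dots,(z-\lambda)^{m_n}\bigr). \tag{1.2}$$
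Here $E$ and $F$ are analytic and invertible at $\lambda$, and $m_1\ge\dots\ge m_n\ge0$ are the partial multiplicities. The nonzero $m_i$ are the lengths of the Jordan chains. We set
$$m:=m_1+\dots+m_n,\qquad s:=m_1-m_n.$$
Unless $M(\lambda)$ is the zero matrix, $m_n=0$ and $s$ is the length of the longest chain. Newton's method for $f(z)=0$ serves as a reference: it is always locally convergent, with convergence factor $1-1/m$.

We prove the following.

- For $s\ge3$, under an explicit generic condition, $k^2(\mu_k-\lambda)^{s-2}$ tends to an explicit nonzero limit for every nearby $\mu_0\ne\lambda$. For a single chain, the resulting lower bound holds for every choice of corrections (Section 3.1).
- MSLP is locally convergent if $s\le2$, if $n\le2$, or if $M(z)=A+zB+\varphi(z)C$ with $\varphi''(\lambda)\ne0$ (Section 3.2).
- For all partial multiplicities with $n\ge3$ and $s\ge3$, there is a matrix polynomial whose eigenvalue repels the iterates. Hence the Jordan structure guarantees local convergence exactly when $n\le2$ or $s\le2$ (Section 4.1).
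- The closure of the set of possible convergence factors, for given $m$ and $n$, is the disk with center $1-1/m$ and radius $(\min(m,n)-1)/m$ (Section 4.2).

Section 5 illustrates the results with iterations available in closed form.

The quadratic convergence of MSLP at simple eigenvalues is classical; see [11] and the survey [4]. Apart from [6], the closest earlier work is that of Jarlebring [5], who derives convergence factors for convergent MSLP sequences at simple and double eigenvalues. The sublinear rates and the divergence found here both require multiplicity at least three. Our theorems also establish convergence, which is a hypothesis in [6, Theorem 3.4].

More is known about other methods. Szyld and Xue [12] show that inverse iteration, Rayleigh functional iteration and Jacobi–Davidson in general converge linearly to defective eigenvalues. Slower convergence is known for methods with a frozen matrix, such as the chord method at singular points [1] and residual inverse iteration at double eigenvalues [7]. MSLP, in contrast, renews all its data and solves a linear eigenvalue problem in every step. Two of our tools are borrowed: diagonal scaling by fractional powers, from Lidskii's perturbation theory [10], and the change of variable that turns a parabolic iteration into an approximate translation, from Leau–Fatou theory [9, §10].

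## 2. Explicit reformulation of the iteration

From now on we take $\lambda=0$. We write $\rho$ for the spectral radius, and $\asymp$ for equality up to factors bounded above and below by positive constants. An eigenvalue or root is *dominant* if it has maximal modulus.

### 2.1. A normal form for the linear problem

For small $z\ne0$ let
$$K(z):=zM(z)^{-1}M'(z).$$
The corrections at $z$ are the numbers $-z/a$, where $a$ is a nonzero eigenvalue of $K(z)$. Such an eigenvalue exists, since
$$\operatorname{tr}K(z)=zf'(z)/f(z)=m+O(z). \tag{2.1}$$
Thus MSLP is the iteration
$$\mu_{k+1}=\Bigl(1-\frac1a\Bigr)\mu_k,\qquad a\text{ a dominant eigenvalue of }K(\mu_k). \tag{2.2}$$
Newton's method for $f$ is the same iteration with $a$ replaced by the trace.

**Lemma 2.1 (Normal form).** *Let $X=E^{-1}E'$, $Y=F'F^{-1}$ and $\Lambda=\operatorname{diag}(m_1,\dots,m_n)$. Then $K(z)$ is similar to*
$$\Lambda+z\bigl(D^{-1}XD+Y\bigr). \tag{2.3}$$
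*If $\zeta^2=z$, it is also similar to the matrix with entries*
$$m_i\delta_{ij}+X_{ij}(z)\,\zeta^{2+m_j-m_i}+Y_{ij}(z)\,\zeta^{2+m_i-m_j}. \tag{2.4}$$
*For given $D$, every pair of analytic functions $X,Y$ arises from some $M$. If $X$ and $Y$ are strictly triangular matrix polynomials, $M$ can be taken to be a matrix polynomial with $\det M(z)=z^m$.*

*Proof.* The product rule applied to (1.2) shows that $FKF^{-1}$ equals (2.3). Conjugation by $\operatorname{diag}(\zeta^{m_i})$ gives (2.4). Conversely, solve $E'=EX$ and $F'=YF$ with $E(0)=F(0)=I$. For strictly triangular polynomials the Picard iteration terminates, so $E$ and $F$ are polynomials with determinant one. ∎

All exponents in (2.4) are at least $2-s$. Therefore
$$\rho(K(z))=O\bigl(1+|z|^{1-s/2}\bigr). \tag{2.5}$$
For $s\ge2$, put $I_+=\{i:m_i=m_1\}$ and $I_-=\{i:m_i=m_n\}$. Let $X_0$ be the $(I_+,I_-)$-block of $X(0)$, and $Y_0$ the $(I_-,I_+)$-block of $Y(0)$. These are the blocks in which the exponent $2-s$ occurs. We denote by $G$ the $n\times n$ matrix with these two blocks and zeros elsewhere.

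### 2.2. Two convergence criteria

The first criterion applies when the eigenvalues of $K(z)$ stay bounded.

**Lemma 2.2 (Bounded spectrum).** *Suppose the characteristic polynomial of $K(z)$ tends to a polynomial $\chi$ as $z\to0$, and every dominant root of $\chi$ has real part greater than $1/2$. Then MSLP is locally convergent, at least linearly.*

*Proof.* By continuity of roots, the dominant eigenvalues of $K(z)$ accumulate only at dominant roots of $\chi$. Now use (2.2) and the equivalence of $\operatorname{Re}a>1/2$ and $|1-1/a|<1$. ∎

The second applies when two eigenvalues tend to infinity in opposite directions. One of the two corrections typically increases the error, and the sum of the two eigenvalues decides which is selected.

**Lemma 2.3 (Dominant pair).** *Suppose that for small $z\neq0$ two eigenvalues of $K(z)$ are larger in modulus than all others. Suppose their sum $T$ and product $Q$ are meromorphic at $0$, with*
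$$T(z)=T_0+O(z),\qquad Q(z)=-\xi z^{-\ell}(1+O(z)),$$
*where $T_0>0$, $\xi\ne0$ and $\ell\ge1$. Then MSLP is locally convergent, and $k^2\mu_k^\ell\to4\xi/\ell^2$ for every sufficiently small $\mu_0\ne0$.*

*Proof.* Let
$$W(z):=T_0^2\Bigl(\frac14-\frac{Q(z)}{T(z)^2}\Bigr)=\xi z^{-\ell}(1+O(z)).$$
The two eigenvalues are $a=(T/T_0)(T_0/2+y)$ with $y^2=W(z)$. Since $T_0>0$, such an $a$ is dominant exactly when $\operatorname{Re}y\ge0$. Let $y_k$ be the square root used in step $k$.

As $\mu_k\to0$ we have $a=y_k(1+o(1))$. Since $W'/W=-\ell/z+O(1)$,
$$\log\frac{W(\mu_{k+1})}{W(\mu_k)}=-\ell\log\Bigl(1-\frac1a\Bigr)+O\Bigl(\frac{\mu_k}{a}\Bigr)=\frac{\ell+o(1)}{y_k}.$$
Hence $W(\mu_{k+1})=(y_k+\ell/2+\varepsilon_k)^2$, where $\varepsilon_k\to0$ uniformly as $\mu_k\to0$.

Choose $r>0$ such that $|W(z)|\asymp|z|^{-\ell}$ for $0<|z|<2r$, and such that $0<|\mu_k|<r$ implies $|\varepsilon_k|\le\ell/4$ and $|\Delta\mu_k|\le|\mu_k|/2$. For such $\mu_k$, the number $y_k+\ell/2+\varepsilon_k$ has positive real part. It is therefore the root selected in the next step:
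$$y_{k+1}=y_k+\ell/2+\varepsilon_k.$$
As long as $|\mu_0|,\dots,|\mu_{k-1}|<r$, the inequality $\operatorname{Re}y_0\ge0$ gives
$$|y_k|\ge|y_0+k\ell/2|-k\ell/4\ge|y_0|/\sqrt2+k\ell/10.$$
Since $|y_k|^2\asymp|\mu_k|^{-\ell}$, it follows that $|\mu_k|$ is at most a fixed multiple of $|\mu_0|$. For small $\mu_0$, induction shows that the iterates never leave the disk $|z|<r$, and that they tend to zero. Then $\varepsilon_k\to0$ and $y_k/k\to\ell/2$. The claim follows from $y_k^2\mu_k^\ell\to\xi$. ∎

## 3. Local convergence analysis

### 3.1. The generic convergence rate

Let $M_j$ be the $j$th Taylor coefficient of $M$ at $0$, and let
$$R:=\lim_{z\to0}z^{m_1}M(z)^{-1}$$
be the leading coefficient in Keldysh's expansion of the inverse.

**Theorem 3.1 (Exact sublinear rate).** *Suppose $s\ge3$. Suppose $RM_{m_n+2}$ has an algebraically simple eigenvalue $\xi\ne0$ which is larger in modulus than all its other eigenvalues. Then MSLP is locally convergent, and for every sufficiently small $\mu_0\ne0$,*
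$$\lim_{k\to\infty}k^2\mu_k^{\,s-2}=\frac{4\xi}{(s-2)^2}. \tag{3.1}$$

*Proof.* We verify the hypotheses of Lemma 2.3 with $\ell=s-2$. Assume first that $m_n=0$.

*Step 1: identification of $\xi$.* We have $R=F(0)^{-1}PE(0)^{-1}$, where $P$ is the coordinate projector onto $I_+$. So the nonzero eigenvalues of $RM_2$, with multiplicities, are those of the $(I_+,I_+)$-block of $E(0)^{-1}M_2F(0)^{-1}$. Moreover,
$$E(0)^{-1}M(z)F(0)^{-1}=\bigl(I+zX(0)+O(z^2)\bigr)D(z)\bigl(I+zY(0)+O(z^2)\bigr).$$
In the $(I_+,I_+)$-block of this product, the summation indices in $I_-$ contribute $z^2X_0Y_0+O(z^3)$. All other indices contribute $O(z^3)$, since $s\ge3$. Hence $RM_2$ and $X_0Y_0$ have the same nonzero eigenvalues.

*Step 2: the dominant pair.* Multiplied by $\zeta^{s-2}$, the matrix (2.4) is analytic in $\zeta$ and equals $G$ at $\zeta=0$. The nonzero eigenvalues of $G$ are the two square roots of each nonzero eigenvalue of $X_0Y_0$, with the same multiplicities. Thus $K(z)$ has two eigenvalues
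$$a_\pm=\zeta^{2-s}\eta_\pm(\zeta),\qquad \eta_\pm\text{ analytic},\quad\eta_\pm(0)=\pm\sqrt\xi,$$
and its other eigenvalues are smaller in modulus by a fixed factor. The functions $T=a_++a_-$ and $Q=a_+a_-$ are meromorphic in $\zeta$ and depend only on $z$. They are therefore meromorphic in $z$, and $Q=-\xi z^{2-s}(1+O(z))$.

*Step 3: the sum of the pair.* By Taylor's formula,
$$M(z)+tM'(z)=M(z+t)-t^2H(z,t), \tag{3.2}$$
where $H$ is analytic and $H(0,0)=M_2$. The matrix
$$N(z,t):=(z+t)^sM(z+t)^{-1}H(z,t)$$
is analytic at $(0,0)$, where it equals $RM_2$. It therefore has exactly one eigenvalue $h(z,t)$ near $\xi$, and $h$ is analytic.

Let $t_\pm=-z/a_\pm$. By (3.2), $(z+t_\pm)^s/t_\pm^2$ is an eigenvalue of $N(z,t_\pm)$, and by Step 2 it tends to $\xi$. Consequently,
$$z^{s-2}a_\pm^2(1-1/a_\pm)^s=h(z,t_\pm).$$
We divide these two equations, using $a_-/a_+\to-1$ and $h(z,t_-)/h(z,t_+)=1+O(z/a_+)$. This gives
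$$\Bigl(\frac{a_-}{a_+}\Bigr)^2=1-\frac{2s+o(1)}{a_+},\qquad\text{so}\qquad-\frac{a_-}{a_+}=1-\frac{s+o(1)}{a_+}.$$
Thus $T(z)\to s>0$, and Lemma 2.3 applies.

If $m_n>0$, apply the three steps to $z^{-m_n}M(z)$. This function has the same $s$ and $R$, and its second Taylor coefficient is $M_{m_n+2}$. Returning to $M$ adds $m_nI$ to $K$. The pair remains dominant, the leading term of $Q$ is unchanged, and $T_0=s+2m_n>0$. ∎

**Remark 3.2 (Genericity).** By Step 1, the hypothesis depends only on $(X_0,Y_0)$, which is arbitrary by Lemma 2.1. It holds on an open dense set of such pairs. Indeed, after a small perturbation both matrices have full rank, and then the smaller of the products $X_0Y_0$ and $Y_0X_0$ can be perturbed freely.

For a single chain, $R=vu^H$ with suitably scaled right and left eigenvectors. The hypothesis then reads
$$\xi=\tfrac12u^HM''(0)v\ne0. \tag{3.3}$$
In this case the slow convergence cannot be blamed on the selection rule.

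**Corollary 3.3 (Lower bound for every selection rule).** *Suppose $n\ge2$, the eigenvalue $0$ has a single Jordan chain of length $m\ge3$, and (3.3) holds. Let $\mu_k\to0$, with $\mu_k\neq0$, satisfy (1.1) with arbitrary corrections. Then*
$$\liminf_{k\to\infty}k^2|\mu_k|^{m-2}\ge\frac{4|\xi|}{(m-2)^2}.$$
*The corrections of smallest modulus attain equality.*

*Proof.* By (1.2), $M(t)^{-1}=t^{-m}R(t)+O(1)$, where $R(t)$ is analytic of rank one and $R(0)=R$. From (3.2) and the determinant formula for a rank-one update,
$$\det(M(0)+tM'(0))=f(t)\bigl(1+O(t^2)\bigr)\bigl(1-t^{2-m}(\xi+O(t))\bigr).$$
This has a zero of order exactly two at $t=0$. By Rouché's theorem, a fixed small disk about $t=0$ contains exactly two corrections for all small $z$. These are the corrections $t_\pm$ of the previous proof.

Since $\Delta\mu_k\to0$, eventually $\Delta\mu_k$ is one of them. With $\beta=(m-2)/2$, we thus have $|\Delta\mu_k/\mu_k|=(1+o(1))|\mu_k|^\beta|\xi|^{-1/2}$. Hence
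$$|\mu_{k+1}|^{-\beta}\le|\mu_k|^{-\beta}+\beta|\xi|^{-1/2}+o(1).$$
Summation gives the bound, and equality follows from (3.1). ∎

### 3.2. Problems for which local convergence always holds

We now drop all genericity assumptions. Part (c) below covers quadratic problems, delay problems $-zI+A+e^{-\tau z}C$, and the loaded string problem used in [6, Section 5.1].

**Theorem 3.4 (Local convergence).** *MSLP is locally convergent in each of the following cases.*

*(a) $s\le2$. The convergence is then at least linear.*

*(b) $n\le2$. If $s\ge3$, then $\mu_k=O(k^{-2/(s-2)})$.*

*(c) $M(z)=A+zB+\varphi(z)C$, with constant matrices $A,B,C$ and a scalar analytic function $\varphi$ satisfying $\varphi''(0)\ne0$. If $s\ge3$, then $\mu_k=O(k^{-1/(s-2)})$.*

*Proof of (a).* If $s\le1$, the matrix (2.4) tends to $\Lambda$, whose dominant eigenvalue is $m_1\ge1$.

If $s=2$, it tends to $\Lambda+G$. Write the eigenvalues of this limit as $m_n+1+\eta$. Then $\eta$ is zero or an eigenvalue of
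$$\begin{bmatrix}I&X_0\\Y_0&-I\end{bmatrix}.$$
By the Schur complement formula, the eigenvalues $\eta\ne\pm1$ of this matrix are characterized by $\det((\eta^2-1)I-X_0Y_0)=0$, so they occur in pairs $\pm\eta$.

The value $\eta=-1$ does not give a dominant eigenvalue, because the mean of the eigenvalues is $m/n>m_n$. Neither does any other $\eta$ with negative real part, because $-\eta$ gives a larger modulus. So every dominant eigenvalue has real part at least one. In both cases Lemma 2.2 applies. ∎

*Proof of (b).* By (a) we may assume $n=2$ and $m\ge s\ge3$. If $\det K$ is bounded near $0$, the characteristic polynomial converges, and by (2.1) its two limiting roots have sum $m$. A dominant root then has real part at least $m/2$, and Lemma 2.2 applies. Otherwise $\det K$ has a pole, of order $\ell\le s-2$ by (2.5), and Lemma 2.3 applies with $T_0=m$. ∎

In case (c) many corrections may compete, and the iteration may switch between them. We handle this with a function that decreases whichever of them is the smallest.

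*Proof of (c).* Rescale $C$ so that $\varphi''(0)=2$, and let $\psi=(\varphi''/2)^{1/3}$ with $\psi(0)=1$. The two functions
$$\frac{\varphi(z+t)-\varphi(z)-t\varphi'(z)}{t^2}\qquad\text{and}\qquad\psi(z)^2\psi(z+t)$$
both equal $\varphi''(z)/2+t\varphi'''(z)/6+O(t^2)$. The quotient of the first by the second is therefore $e(z,t)^2$, with $e$ analytic and $e(z,t)=1+O(t^2)$. Define
$$L(w):=\psi(w)M(w)^{-1}C,\qquad\tau:=t\,\psi(z)\,e(z,t).$$
For small $z,t$ with $w=z+t\ne0$, we obtain
$$\det(M(z)+tM'(z))=f(w)\det\bigl(I-\tau^2L(w)\bigr). \tag{3.4}$$

*Case 1: $\rho(w^2L(w))$ is bounded near $0$.* The coefficients of the characteristic polynomial of $w^2L(w)$ then have removable singularities. Let $\kappa_1^2,\dots,\kappa_r^2$ be the nonzero roots of the limiting polynomial. Put $t=\theta z$ in (3.4), with $\theta\ne-1$ fixed, and divide by $f(z)$. As $z\to0$,
$$\det(I+\theta K(z))\to(1+\theta)^{m-2r}\prod_{j=1}^r\bigl(1+(1+\kappa_j)\theta\bigr)\bigl(1+(1-\kappa_j)\theta\bigr).$$
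The left side is a polynomial in $\theta$ of degree at most $n$. Hence its coefficients converge and the limit is a polynomial, which forces $m\ge2r$. The nonzero limiting eigenvalues of $K$ are thus $1$, taken $m-2r$ times, and the nonzero members of the pairs $1\pm\kappa_j$. A dominant one has real part at least one, and Lemma 2.2 applies.

*Case 2: $\rho(w^2L(w))$ is unbounded.* Near $0$, the eigenvalues of the meromorphic matrix $L$ are the branches of finitely many convergent Puiseux series [8, Chapter II, §1]. Let $2p>2$ be the largest pole order among them. Then
$$V(z):=\rho(L(z))^{-1/2}\asymp|z|^p.$$
We show that $V$ decreases in every step.

Fix a small $z\ne0$. Choose an eigenvalue branch $\omega(w)$ of $L(w)$, analytic in $|w-z|<|z|$, with $|\omega(z)|=\rho(L(z))$. For small $z$ this branch has pole order $2p$ and has no zeros in that disk. Set
$$g=\omega^{-1/2},\qquad\varepsilon=\frac{g(z)}{z\psi(z)},\qquad\Gamma_z(x)=\frac{g(z+zx)}{g(z)\,e(z,zx)}.$$
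Then $|\varepsilon|\asymp|z|^{p-1}$ and $\Gamma_z(0)=1$. As $z\to0$, we have $\Gamma_z(x)\to(1+x)^p$, uniformly for $|x|\le1/2$ and over the finitely many branches. By Cauchy's estimates,
$$\log\Gamma_z(x)=p_1x+p_2x^2+O(x^3),\qquad p_1\to p,\quad p_2\to-p/2,$$
with a uniform remainder.

By Rouché's theorem, each of the two equations $x=\pm\varepsilon\Gamma_z(x)$ has a solution
$$x_\pm=\pm\varepsilon+p_1\varepsilon^2+O(\varepsilon^3).$$
For $t=zx_\pm$ we have $\tau=\pm g(z+t)$, so both values of $t$ are corrections by (3.4). With $y=p_1\varepsilon$ and $b=1-1/(2p)$,
$$\log\Gamma_z(x_\pm)=\pm p_1\varepsilon+(p_1^2+p_2)\varepsilon^2+O(\varepsilon^3)=\pm y+(b+o(1))y^2.$$
Choose the sign for which $\pm\operatorname{Re}y\le0$. Since $\operatorname{Re}(y^2)=2(\operatorname{Re}y)^2-|y|^2$ and $bp^2>1/2$, we find for small $z$ that
$$\log|\Gamma_z(x_\pm)|=-|\operatorname{Re}y|+2b(\operatorname{Re}y)^2-(b+o(1))|y|^2\le-\tfrac12|\varepsilon|^2.$$
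Every correction $t_*$ of smallest modulus therefore satisfies
$$|t_*|\le|z\varepsilon|\exp(-|\varepsilon|^2/2). \tag{3.5}$$

In particular $z+t_*\ne0$. Let $\tau_*$ be the value of $\tau$ at $t=t_*$. By (3.4), $\tau_*^{-2}$ is an eigenvalue of $L(z+t_*)$. Since $|z\varepsilon\psi(z)|=V(z)$,
$$V(z+t_*)\le|\tau_*|\le V(z)\exp\bigl(-\tfrac12|\varepsilon|^2+O(|z\varepsilon|^2)\bigr)\le V(z)\exp\bigl(-\tfrac14|\varepsilon|^2\bigr).$$

Thus, for small $\mu_0$, the values $V(\mu_k)$ decrease and $|\mu_k|$ stays below a fixed multiple of $|\mu_0|$. With $\delta=2-2/p$ we have $|\varepsilon|^2\asymp V(z)^\delta$, so $V(\mu_k)^{-\delta}$ increases by at least a positive constant in each step. Hence $\mu_k=O(k^{-1/(2p-2)})$. Finally, (3.5) gives $\rho(K(z))\ge1/|\varepsilon|$, and comparison with (2.5) shows that $2p\le s$. ∎

## 4. Attainable convergence factors

### 4.1. Repelling eigenvalues

Theorem 3.4 leaves room for failure only if the size is at least three, some chain has length at least three and, for a matrix polynomial, the degree is at least three. One example attains all three minima.

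**Theorem 4.1 (A minimal counterexample).** *The real symmetric matrix polynomial*
$$M(z)=\begin{bmatrix}27z^3&54z^2&z\\54z^2&80z&1\\z&1&0\end{bmatrix}$$
*has $0$ as its only finite eigenvalue, with a single Jordan chain of length three. For every $\mu_0\ne0$, MSLP generates $\mu_k=(6/5)^k\mu_0$.*

*Proof.* Forming $M(z)+\theta zM'(z)$ multiplies an entry of degree $j$ by $1+j\theta$. The determinant is therefore
$$z^3\bigl[-27(1+3\theta)+108(1+2\theta)(1+\theta)-80(1+\theta)^3\bigr]=z^3(1-5\theta)(1+4\theta)^2.$$
Setting $\theta=0$ gives $f(z)=z^3$, and $M(0)$ has rank two. The corrections are $z/5$ and $-z/4$, and the former is smaller in modulus. ∎

Damping does not help here, since the selected correction points directly away from the eigenvalue. The same failure occurs for every Jordan structure not covered by Theorem 3.4(a) and (b).

**Theorem 4.2 (Classification of Jordan structures).** *Let $m_1\ge\dots\ge m_n\ge0$ with $m_1\ge1$. MSLP is locally convergent for every $M$ with these partial multiplicities if and only if $n\le2$ or $s\le2$. Otherwise there are a matrix polynomial with these partial multiplicities and a number $\gamma>1$ such that $\mu_k=\gamma^k\mu_0$ for every $\mu_0$.*

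*Proof.* Sufficiency is contained in Theorem 3.4. Let $n\ge3$ and $s\ge3$. In Lemma 2.1 take
$$X_{1n}=z^{s-3},\qquad Y_{21}=1,\qquad Y_{n1}=b_1z,\qquad Y_{n2}=b_0,$$
with all other entries zero. This yields a matrix polynomial. The matrix (2.3) splits into the diagonal entries $m_3,\dots,m_{n-1}$ and the block
$$\begin{bmatrix}m_1&0&z^{-2}\\z&m_2&0\\b_1z^2&b_0z&m_n\end{bmatrix}.$$
The characteristic polynomial of this block is
$$(a-m_1)(a-m_2)(a-m_n)-b_1(a-m_2)-b_0.$$
By choice of $b_0$ and $b_1$, its roots can be any three numbers with sum $S=m_1+m_2+m_n$. Take $-(S+1)$, $S+\frac12$ and $S+\frac12$. The first is then the only dominant eigenvalue of $K(z)$ for every $z\ne0$, and (2.2) gives $\gamma=1+1/(S+1)$. ∎

### 4.2. The disk of convergence factors

Let $q=\min(m,n)$ and
$$\mathcal D=\Bigl\{\gamma\in\mathbb C:\ \Bigl|\gamma-\Bigl(1-\frac1m\Bigr)\Bigr|\le\frac{q-1}{m}\Bigr\}.$$
By a *convergence factor* we mean an accumulation point of the one-step ratio $\mu_1/\mu_0$ as $\mu_0\to0$. Its modulus may exceed one. For $a\ne0$,
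$$1-1/a\in\mathcal D\iff|m-a|\le(q-1)|a|. \tag{4.1}$$

**Theorem 4.3 (Attainable iterations).**

*(i) For every $n\times n$ problem with an eigenvalue of algebraic multiplicity $m$ at $0$, all convergence factors lie in $\mathcal D$.*

*(ii) Let $q\ge2$. Let $\Phi$ be analytic near $0$, with $\Phi(0)=0$ and with $\Phi'(0)\ne1$ in the interior of $\mathcal D$. Then there is an $n\times n$ problem with a single Jordan chain of length $m$ at $0$ for which $\mu_{k+1}=\Phi(\mu_k)$ whenever $\mu_k$ is small.*

*Proof.* (i) We have
$$\det(I+\theta K(z))=\det\bigl(M(z)+\theta zM'(z)\bigr)/f(z).$$
So the coefficient of $\theta^j$ is meromorphic and is $O(z^{j-m})$.

If some coefficient has a pole, then $\rho(K(z))\to\infty$ and the only convergence factor is $1$. By (2.5) this requires $s\ge3$, so $q\ge2$ and $1\in\mathcal D$.

Otherwise the characteristic polynomial of $K$ converges. The limit has at most $q$ nonzero roots, and their sum is $m$. A dominant root therefore satisfies the inequality in (4.1).

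(ii) The functions $a(z)=z/(z-\Phi(z))$ and $b(z)=(m-a(z))/(q-1)$ are analytic at $0$. The strict form of (4.1) gives $|b(z)|<|a(z)|$ for small $z$. Define analytic functions $d_j$ by
$$(y-a)(y-b)^{q-1}=y^q-my^{q-1}-\sum_{j=2}^qd_j(z)y^{q-j}.$$
In Lemma 2.1 take $D=\operatorname{diag}(z^m,1,\dots,1)$. Let $Y_{i+1,i}=1$ for $1\le i<n$ and $X_{1j}=z^{m-j}d_j(z)$ for $2\le j\le q$, with all other entries zero. The function $X$ is analytic because $q\le m$.

The matrix (2.3) has first row $(m,z^{-1}d_2,\dots,z^{1-q}d_q,0,\dots,0)$, subdiagonal entries $z$, and zeros elsewhere. It is diagonally similar to the companion matrix of $y^{n-q}(y-a)(y-b)^{q-1}$. Its dominant eigenvalue is $a(z)$, and (2.2) becomes $\mu_{k+1}=\Phi(\mu_k)$. ∎

## 5. Illustrative examples

### 5.1. A quadratic eigenvalue problem

Consider the monic real symmetric problem
$$M(z)=\begin{bmatrix}1+z^2&z\\z&z^2\end{bmatrix}.$$
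Here $f(z)=z^4$, $s=4$, $R=e_2e_2^T$ and $\xi=1$, so Theorem 3.1 gives $k^2\mu_k^2\to1$.

This can be checked directly. Since $\det(M(z)+tM'(z))=(z^2+2zt)^2-t^2$, the corrections are $-z^2/(2z\pm1)$. For $\mu_0>0$, MSLP becomes
$$\frac1{\mu_{k+1}}=\frac1{\mu_k}+\frac1{1+\mu_k}.$$
Reducing the error from $10^{-1}$ to $10^{-4}$ therefore takes more than $9990$ steps. Newton's method for $f$ has factor $3/4$ and takes $25$.

### 5.2. Cycles and slow convergence at a triple eigenvalue

For $m=n=3$, the disk $\mathcal D$ is $|\gamma-2/3|\le2/3$. Its interior contains $\gamma=e^{2\pi i/r}$ for every integer $r\ge9$, since then $\cos(2\pi/r)>3/4$.

With $\Phi(z)=\gamma z$, Theorem 4.3 gives a problem for which every sequence with small $\mu_0\neq0$ has period $r$.

With $\Phi(z)=\gamma z(1-z^r)$ and small $\mu_0>0$, the numbers $y_k=\mu_k^r$ satisfy $y_{k+1}=y_k(1-y_k)^r$. They decrease to zero, and $1/y_{k+1}-1/y_k\to r$. Hence
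$$|\mu_k|\sim(rk)^{-1/r}.$$
As $r$ can be arbitrarily large, no bound $O(k^{-\alpha})$ with a fixed $\alpha>0$ holds for all triple eigenvalues, even if convergence is assumed as in [6, Theorem 3.4].

## 6. Conclusions

The Jacobian approximation behind MSLP is harmless at simple eigenvalues, and it still gives at least linear convergence when $s\le2$. For $s\ge3$ the generic error is of exact order $k^{-2/(s-2)}$. If also $n\ge3$, the Jordan structure guarantees no convergence at all. The repelling examples are nongeneric within their Jordan structure, by Theorem 3.1. They cannot occur for quadratic or single-delay problems, by Theorem 3.4.

Two points about Theorem 3.4(c) remain open. We do not know whether its exponent $1/(s-2)$ can always be raised to the generic value $2/(s-2)$, nor whether the condition $\varphi''(\lambda)\ne0$ can be removed.
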